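# Wigner time-delay distribution and freezing transition from integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse proper time-delays of a chaotic cavity with $N$ perfectly coupled channels form a Laguerre ensemble. Starting from this law, for any fixed Dyson index $\beta>0$, we prove the large $N$ description of the Wigner time-delay density found by Texier and Majumdar [Phys. Rev. Lett. **110**, 250602 (2013)]: the two large deviation functions, the Gaussian peak, the power law tail and the freezing transition. The proof rests on one integration by parts and on the normalisation constant of the ensemble. It uses no functional saddle point and no singular integral equation.

---

How long a wave stays in an open cavity is encoded in the energy dependence of the $N\times N$ scattering matrix $\mathcal S$. The eigenvalues $\tau_1,\dots,\tau_N$ of $-\mathrm i\,\mathcal S^\dagger\partial_E\mathcal S$ are the proper time-delays. Their arithmetic mean $\tau_{\rm W}$, the Wigner time-delay, measures the density of states of the cavity (see the reviews [1,2]). For chaotic dynamics and perfect contacts, Brouwer, Frahm and Beenakker [3] showed that the rates $\gamma_i=1/\tau_i$, with the Heisenberg time as unit, have the density

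$$\frac1{Z_{n,a}}\prod_{i<j}|\gamma_i-\gamma_j|^{2\kappa}\prod_{i=1}^n\gamma_i^{a}e^{-\kappa\gamma_i},\qquad \kappa=\frac\beta2,\tag{1}$$

with $(n,a)=(N,\kappa N)$. We study the density $p_N(s)$ of $S=\sum_i\tau_i=N\tau_{\rm W}$. The density of $\tau_{\rm W}$ itself is $Np_N(N\tau)$.

A power law tail was conjectured by Fyodorov and Sommers [4], and low order cumulants were computed by Mezzadri and Simm [5]. The full large $N$ picture is due to Texier and Majumdar [6]. Their Coulomb gas derivation assumes the form of the saddle point (one interval, or one interval and a detached charge) and uses Tricomi's inversion formula. Grabsch and Texier [7] shortened the evaluation of the energy by a thermodynamic identity.

On the rigorous side, Féral [8] found the equilibrium measure of (1) with an added $1/\gamma$ potential. Zhu and Lu [9] recently estimated the tail probabilities of the inverse trace of real covariance matrices. For Gaussian entries they deduce the left tail, in variational form, from the large deviation principle for the spectral measure. For more general entries they obtain the tail exponent at fixed size and the leading $N\ln N$ term of the right tail, the latter by concentration of measure and a count of small eigenvalues.

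In this Letter we prove the picture of Ref. [6] by elementary means, working directly with the density. An exact formula expresses $p_N'/p_N$ through the conditional average of a bounded variable, and the intermediate value theorem identifies the limit of this variable.

To state the results, we parametrise $s\in(0,1]$ by $w\in[0,1)$:

$$s=\frac{(1-w)(1+5w+2w^2)}{(1+3w)^2},\qquad v=\frac{1+3w}{1-w^2},\qquad c=wv,\qquad \mu=wv^2.\tag{2}$$

The map $w\mapsto s$ is a bijection, because $ds/dw=-2(1+9w+3w^2+3w^3)/(1+3w)^3<0$.

**Theorem.** *Fix $\beta>0$, let the rates follow (1) with $(n,a)=(N,\kappa N)$, and let $N\to\infty$.*

*(i) For fixed $0<s\le1$, $\ \ln p_N(s)=-\kappa N^2[\Phi_-(s)+o(1)]$, where*

$$\Phi_-(s)=\frac{4w^2}{1-w^2}+\frac12\ln(1+3w)+\frac32\ln(1-w).\tag{3}$$

*(ii) We have $\langle S\rangle=1$, $\mathrm{Var}\,S\sim4/(\beta N^2)$ and, locally uniformly in $\xi$,*

$$N^{-1}p_N(1+\xi/N)\to\sqrt{\kappa/4\pi}\;e^{-\kappa\xi^2/4}.\tag{4}$$

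*(iii) For each $s_0>1$ there is a $K$ such that, for all large $N$ and all $s\ge s_0$,*

$$\frac1K\le\frac{p_N(s)}{C_N\,(s-1)^{-2-\kappa N}}\le K,\tag{5}$$

*where $C_N=N^{O(1)}(4e/N)^{\kappa N}$ is given in (19). At fixed $N$ the ratio tends to $1$ as $s\to\infty$.*

*(iv) If $\epsilon\to0$ and $N|\epsilon|\to\infty$, then*

$$-\ln\frac{p_N(1+\epsilon)}N\sim I=\begin{cases}\kappa N^2\epsilon^2/4,&\epsilon<0,\\ \kappa\min\{N^2\epsilon^2/4,\ N\ln(N\epsilon)\},&\epsilon>0.\end{cases}\tag{6}$$

*(v) Condition on $S=s$, with $s$ fixed, and let $\rho=\frac1N\sum_i\delta_{\gamma_i/N}$. For $s\le1$, $\rho$ converges weakly, in probability, to the density*

$$\rho_*(x;s)=\frac{x+c}{2\pi x^2}\sqrt{(x-x_-)(x_+-x)},\qquad x_\pm=c+3\pm\sqrt{(c+3)^2-v^2},\tag{7}$$

*on $[x_-,x_+]$. For $s>1$ it converges to the Marčenko–Pastur law $\rho_*(x;1)$, and the largest time $\tau_{\max}$ tends to $s-1$ in probability.*

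For fixed $s>1$, Eq. (5) gives

$$\ln p_N(s)=-\kappa N[\ln N+\Phi_+(s)]+O(\ln N),\qquad \Phi_+(s)=\ln(s-1)-1-2\ln2 .$$

The rate at speed $N^2$ therefore vanishes for $s\ge1$, whereas $\Phi_-(s)\sim(1-s)^2/4$ as $s\to1^-$. This is the second order freezing transition. By (6), the Gaussian regime ends at $s_N\simeq1+(2\ln N/N)^{1/2}$.

***Coulomb gas.–*** We need (1) in two cases: the *full gas*, $(n,a)=(N,\kappa N)$, and the *reduced gas*, $(n,a)=(N-1,\kappa N+2\kappa)$. This section applies to both, with $N$ large. Put $T_k=\sum_i\tau_i^k$, $\bar s=\kappa n/a$ and $b=a+\kappa-1$.

For a function $u(\gamma)$, let $D_u=\sum_iu(\gamma_i)\,\partial/\partial\gamma_i$. Integration by parts gives the standard loop equation (see [10], and [11] for its use with time-delays):

$$\langle X_uf+D_uf\rangle=0,\qquad X_u=\sum_i\big[u'(\gamma_i)+(a\tau_i-\kappa)u(\gamma_i)\big]+\kappa\sum_{i\ne j}\frac{u(\gamma_i)-u(\gamma_j)}{\gamma_i-\gamma_j}.\tag{8}$$

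The weight (1) is absolutely continuous in each rate, decays exponentially and vanishes as $\gamma_i^a$ at the origin. Hence no boundary term arises for the $u$ and $f$ used below. Our first two choices are $u=1$ and $u=\tau=1/\gamma$:

$$X_1=a(S-\bar s),\quad D_1S=-T_2,\qquad\qquad X_\tau=bT_2-\kappa(S+S^2),\quad D_\tau S=-T_3 .$$

Taking $(u,f)=(1,1)$, $(1,S)$ and $(\tau,1)$ yields $\langle S\rangle=\bar s$, $\langle T_2\rangle=a\,\mathrm{Var}\,S$ and $b\langle T_2\rangle=\kappa\langle S+S^2\rangle$. Therefore

$$\mathrm{Var}\,S=\frac{\kappa\bar s(1+\bar s)}{(a-1)(a+\kappa)}\sim\frac2{\kappa N^2},\qquad N\langle T_2\rangle\to2.\tag{9}$$

For the full gas this is the exact variance of Ref. [5].

The same two choices bound exponential moments, in the manner of Stein's method [12]. Let $\chi$ be the indicator of $\{\tau_{\max}\le\delta,\ S\le L\}$. We claim that

$$\big\langle e^{\lambda(S-\bar s)}\chi\big\rangle\le\exp\frac{\kappa\lambda^2L(1+L)}{2a(b-\lambda\delta)}\qquad\text{for }0\le\lambda<b/\delta,\tag{10}$$

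$$\big\langle e^{\lambda(S-\bar s)}\big\rangle\le\exp\big(\tfrac12\lambda^2\,\mathrm{Var}\,S\big)\qquad\text{for }\lambda\le0.\tag{11}$$

For (10), take $f=e^{\lambda S}\chi$ and write $[A]=\langle Af\rangle/\langle f\rangle$. The function $\chi$ is a limit of smooth cutoffs that are nondecreasing in every rate, and $D_1$ and $D_\tau$ are nonnegative on such cutoffs. Thus (8) gives

$$a[S-\bar s]\le\lambda[T_2],\qquad b[T_2]\le\kappa[S+S^2]+\lambda[T_3].$$

Since $T_3\le\delta T_2$ and $S\le L$, we get $[S-\bar s]\le\kappa\lambda L(1+L)/\big(a(b-\lambda\delta)\big)$. The left side is the logarithmic derivative in $\lambda$ of the average in (10). Integrating from $0$ proves (10).

For (11), take $f=e^{\lambda S}$, so that both relations are equalities. As $f$ decreases with $S$, we have $b[T_2]\le\kappa[S+S^2]\le\kappa\langle S+S^2\rangle=ab\,\mathrm{Var}\,S$. Hence $[S-\bar s]\ge\lambda\,\mathrm{Var}\,S$, which integrates to (11).

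***Optimal distribution.–*** We now consider the full gas, and write $\langle\cdot\rangle_s$ for the average over the simplex $\sum_i\tau_i=s$. The joint density of the times is continuous and vanishes on the boundary of the orthant. Thus $p_N(s)$ is positive and continuous, and the conditional averages below are continuous in $s$. Define

$$R=NT_2\ge S^2,\qquad M=\frac{1-S}{R},\qquad\text{so that}\quad |M|\le\frac{|1-S|}{S^2}.$$

Apply (8) with $u=1$ and $f=\phi(S)/T_2$, where $\phi$ is smooth with compact support in $(0,\infty)$. The result is $\langle\phi'(S)\rangle=\langle\phi(S)(2T_3/T_2^2-\kappa N^2M)\rangle$, that is,

$$\frac{d}{ds}\ln p_N(s)=\kappa N^2\langle M\rangle_s-2\Big\langle\frac{T_3}{T_2^2}\Big\rangle_s=\kappa N^2\langle M\rangle_s+O\Big(\frac{\sqrt N}s\Big).\tag{12}$$

The last step uses $T_3\le T_2^{3/2}$ and $T_2\ge s^2/N$. Equation (12) is an instance of Rugh's formula for the microcanonical temperature [13], and a finite $N$ counterpart of the thermodynamic identity of Ref. [7]. It reduces the problem to finding the limit of $M$.

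**Lemma.** *Condition on $S=t_N$, where $t_N\to s>0$. If $s\le1$, then $M\to\mu(s)$ and $\rho\to\rho_*(\cdot\,;s)$ in probability. For any $s$, if $M\to0$ in probability, then $\rho\to\rho_*(\cdot\,;1)$ in probability.*

*Proof.* Fix $z>0$ and let $g(z)=\int\rho(dx)/(x+z)=\sum_i(\gamma_i+Nz)^{-1}$, so that $g\le S$. Our third and last choice in (8) is $u=\gamma/(\gamma+Nz)$. It gives

$$X_u=\kappa N\big[zg^2+(z+1)g-1\big]+(1-\kappa)\sum_iu'(\gamma_i),\qquad 0\le\sum_iu'(\gamma_i)\le\frac1z .$$

To respect the constraint we subtract a translation. Put

$$\theta=\frac{\sum_iu(\gamma_i)\tau_i^2}{T_2}=\frac{S-g}{zR}\in(0,1),\qquad D=D_u-\theta D_1,\tag{13}$$

so that $DS=0$. Let $Y=zg^2+(z+1)g-1+(1-S)\theta$. Subtracting (8) for $(1,\theta Y\phi(S))$ from (8) for $(u,Y\phi(S))$, we find for every $t>0$

$$\big\langle(X_u-\theta X_1-D_1\theta)\,Y+DY\big\rangle_t=0,\qquad X_u-\theta X_1=\kappa NY+O(1).$$

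Both $D$ and $D_1$ move each rate with speed at most $1$. They therefore move $\ln\gamma_i$ and $\ln(\gamma_i+Nz)$ with speed at most $S$. It follows that $|Dg|\le S^2$ and $|D\theta|,|D_1\theta|\le4S$. So $Y$, $DY$ and $D_1\theta$ are bounded, and

$$\langle Y^2\rangle_{t_N}=O(1/N).$$

Regard $\rho$ as a probability measure on $[0,\infty]$. The pair $(\rho,M)$ then lies in a compact space, and it suffices to identify its subsequential limits in law. Since $(1-S)\theta=M(S-g)/z$, the variable $Y$ is a continuous function of $(\rho,M,S)$. Any limit thus satisfies, almost surely, $g\le s$ and $Y=0$ for all rational $z>0$, hence for all $z>0$. Completing the square in $zY=0$ gives

$$H(z)^2=z+\frac14\Big(z+1-\frac Mz\Big)^2-Ms,\qquad H(z)=zg(z)+\frac12\Big(z+1-\frac Mz\Big).\tag{14}$$

If $M=0$, then $g$ is the positive root $g_0$ of $zg_0^2+(z+1)g_0=1$. This is the case when $s=1$. It is impossible when $s<1$, because $g_0(0^+)=1$.

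For $s<1$ we therefore have $M>0$. Then $H$ runs from $-\infty$ to $+\infty$ on $(0,\infty)$, so it vanishes at some $c>0$. *The right side of (14) has a double zero at $c$.* Set $w=c^2/M$. The vanishing of the derivative and of the value read, respectively,

$$c+1-\frac cw=-\frac{2w}{1+w},\qquad Ms=c+\frac{w^2}{(1+w)^2}.$$

The first equation forces $w<1$ and $c=w(1+3w)/(1-w^2)$. The second is then the relation (2) between $s$ and $w$. Hence $w$ is determined by $s$, and $M=c^2/w=\mu(s)$.

Finally, the quartic $4z^2H^2=z^4+6z^3+\dots+\mu^2$ is divisible by $(z-c)^2$, so the quotient is $z^2+2(c+3)z+v^2$. The signs of $H$ near $0$ and $\infty$ fix the square root:

$$g(z)=\frac{(z-c)\sqrt{(z+x_-)(z+x_+)}-z^2-z+\mu}{2z^2}.$$

At $w=0$ this formula also gives $g_0$. There is no mass at $0$, since $g\le s$, and none at infinity, since $zg\to1$. Stieltjes inversion yields (7). ∎

This proves (v) for $s\le1$.

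***Most probable values.–*** Condition on $S=t_N$ with $t_N\to1$. By (13) and the Lemma, $R\ge(S-g)/z\to(1-g_0)/z=g_0+g_0^2$. This limit tends to $2$ as $z\to0$. As the sequence $t_N$ is arbitrary and $1/R\le1/S^2$, we conclude that for every $\eta>0$

$$\Pr(R<2-\eta\mid S=t)\to0,\qquad\langle1/R\rangle_t\le\tfrac12+o(1),\tag{15}$$

uniformly for $t$ in any interval shrinking to $1$. Without conditioning, $S\to1$ in probability and $\langle R\rangle\to2$ by (9). Together with (15), this forces $R\to2$ in probability.

Put $q_N(\xi)=N^{-1}p_N(1+\xi/N)$ and $h_N(\xi)=\langle1/R\rangle_{1+\xi/N}$. On a compact interval $J$, Eq. (12) reads

$$(\ln q_N)'(\xi)=-\kappa\,\xi\,h_N(\xi)+O(N^{-1/2}).$$

The $h_N$ are uniformly bounded, so the functions $\ln q_N$ are uniformly Lipschitz on compact sets. The densities $q_N$ are tight by (9), so they are uniformly bounded below on $J$. Moreover,

$$\int_J\big|h_N-\tfrac12\big|\,q_N\,d\xi\le\big\langle|R^{-1}-\tfrac12|\,\mathbf 1_{S\ge1/2}\big\rangle\to0 .$$

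Thus $h_N\to\frac12$ in $L^1(J)$, and $q_N(\xi)/q_N(0)\to e^{-\kappa\xi^2/4}$ locally uniformly. Tightness fixes the normalisation, which completes the proof of (ii).

***Large deviations for $s<1$.–*** Integrate (12) from $s$ to $1$. By (4), $\ln p_N(1)=O(\ln N)$. The Lemma and dominated convergence give

$$-\frac{\ln p_N(s)}{\kappa N^2}\to\int_s^1\mu(t)\,dt.\tag{16}$$

From (2),

$$-\mu\,\frac{ds}{dw}=\frac{2w(1+9w+3w^2+3w^3)}{(1+3w)(1-w^2)^2},$$

which is the $w$-derivative of (3). This proves (i).

Although the proof does not need it, we check that $\Phi_-$ is the function of Ref. [6]. It is defined there as $\mathcal E[\rho_*(\cdot\,;s)]-\mathcal E[\rho_*(\cdot\,;1)]$, with $\mathcal E[\rho]=\int(x-\ln x)\rho-\iint\rho\rho\ln|x-x'|$. On the support, $H(-x\pm\mathrm i0)$ is purely imaginary, which says that $\delta\mathcal E/\delta\rho=\text{const}-\mu/x$. Letting $z\to0$ in $zY=0$ gives $\int\rho_*/x=s$. Hence $d\mathcal E/ds=-\mu$, as in [7], in agreement with (16).

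Near $s=1$ we have $1-s\sim2w$ and $\Phi_-\sim w^2\sim(1-s)^2/4$. Near $s=0$ we have $1/s=2/(1-w)-\frac34+O(1-w)$, whence

$$\Phi_-(s)=\frac1s+\frac32\ln s+\frac52\ln2-\frac94+O(s).\tag{17}$$

The first two terms are the short time law $\tau^{-3\beta N^2/4}e^{-\beta N/(2\tau)}$ of Ref. [6], with the limit $N\to\infty$ taken first, as it is there. The constant printed in [6] has $-\frac52$ in place of $-\frac94$, which does not affect that law.

***Large deviations for $s>1$ – Freezing transition.–*** We single out the largest time, a classical step for extreme eigenvalues [14], and call it $y$. Its interaction with another charge is $(\gamma_j-1/y)^{2\kappa}=\gamma_j^{2\kappa}(1-\tau_j/y)^{2\kappa}$. Under (1), the joint law of $y$ and the other times is therefore

$$C_{n,a}\;y^{-a-2}e^{-\kappa/y}\prod_j(1-\tau_j/y)_+^{2\kappa}\;dy\;d\mathbb P_{n-1,a+2\kappa},\tag{18}$$

where $\mathbb P_{n,a}$ denotes the law (1) and $C_{n,a}=nZ_{n-1,a+2\kappa}/Z_{n,a}$. The Laguerre form of Selberg's integral [15] is

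$$Z_{n,a}=\kappa^{-n(a+1)-\kappa n(n-1)}\prod_{j=1}^n\frac{\Gamma(1+j\kappa)\,\Gamma(a+1+(j-1)\kappa)}{\Gamma(1+\kappa)} .$$

The ratio telescopes:

$$C_{n,a}=\frac{n\,\kappa^{a+1}\,\Gamma(1+\kappa)\,\Gamma(a+1+n\kappa)}{\Gamma(1+n\kappa)\,\Gamma(a+1)\,\Gamma(a+1+\kappa)},\qquad C_N=C_{N,\kappa N}.\tag{19}$$

For both the full and the reduced gas, Stirling's formula gives $C_{n,a}=N^{O(1)}(4e/N)^{\kappa N}$. By (18), $\Pr(\tau_{\max}>\delta)\le C_{n,a}\delta^{-a-1}$. Since $4e<11$, both gases satisfy, for large $N$,

$$\Pr(\tau_{\max}>\delta)\le\Big(\frac{11}{N\delta}\Big)^{\kappa N}\qquad\text{for all }\delta>0\tag{20}$$

(the bound is trivial for $\delta<1/N$).

Now put $s=1+\epsilon>1$ and $m=\kappa N+2$. Restricting (18) to the simplex gives the exact formula

$$p_N(s)=C_N\,\epsilon^{-m}\langle W\rangle',\qquad W=\Big(\frac\epsilon y\Big)^me^{-\kappa/y}\prod_j\Big(1-\frac{\tau_j}y\Big)^{2\kappa}\mathbf 1_{y>\tau'_{\max}},\qquad y=s-S'.\tag{21}$$

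Primes refer to the reduced gas, whose mean is $\bar s=1-3/(N+2)$. Where $W\neq0$ we have $S'<s$ and $y\ge s/N$, so that $W\le(\epsilon/y)^m\le N^m$. At fixed $N$, $W\to1$ as $s\to\infty$, and dominated convergence gives the last assertion of (iii).

*Lower bound.* By (9) and (20), there is a constant $A$ such that $|S'-1|\le A/N$ and $\tau'_{\max}\le A/N$ hold together with probability at least $\frac12$. Suppose that $N\epsilon\ge3A$. On this event, $|y-\epsilon|\le A/N$ and $y\ge2\epsilon/3\ge2\tau'_{\max}$. Using $1-x\ge e^{-2x}$ on $[0,\frac12]$, we see that each of the three factors of $W$ is at least $e^{-O(1/\epsilon)}$. Thus, for a constant $B$,

$$\langle W\rangle'\ge\tfrac12e^{-B/\epsilon}\qquad\text{whenever }N\epsilon\ge3A.\tag{22}$$

*Upper bound.* We show that $\langle W^2\rangle'=O(1)$, uniformly for $s\ge s_0$. We truncate as is customary for heavy-tailed sums [16], taking $\delta=\epsilon N^{-1/4}$ and $L=s$. Note that $L(1+L)/\epsilon^2$ is bounded. There are three cases.

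1. Let $\tau'_{\max}>\delta$. Then $y>\delta$ wherever $W\ne0$, so $W^2\le N^{m/2}$. By (20), the probability is at most $(11/(\epsilon N^{3/4}))^{\kappa N}$. The contribution tends to $0$.

2. Let $\tau'_{\max}\le\delta$ and $0<y<\epsilon/2$. Then $S'-\bar s>\epsilon/2$. By (10) with $\lambda=b/(2\delta)$, the probability is at most $\exp[-bN^{1/4}/4+O(N^{1/2})]$. Since $b\sim\kappa N$ and $W^2\le N^{2m}$, the contribution tends to $0$.

3. Let $\tau'_{\max}\le\delta$ and $y\ge\epsilon/2$. Then $\epsilon/y=1+(S'-1)/y\le e^{2(S'-\bar s)_+/\epsilon}$. Hence $W^2\le1+e^{\lambda(S'-\bar s)}$ with $\lambda=4m/\epsilon$. As $\lambda\delta=o(N)$, Eq. (10) bounds the contribution by a constant.

Together with (22), this proves (5), and hence (iii).

The same bounds show that the gas freezes. Given $S=s>1$, the $N-1$ smaller times have density $W/\langle W\rangle'$ with respect to the reduced gas, and this density is bounded in $L^2$. By the Cauchy–Schwarz inequality, the convergence $S'\to1$ in probability survives the conditioning. So the largest time of the full gas tends to $s-1$: a single narrow resonance carries the whole excess. Then $R\ge N\tau_{\max}^2\to\infty$ and $M\to0$, and the Lemma gives $\rho\to\rho_*(\cdot\,;1)$. This completes (v).

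***Position of the transition.–*** It remains to prove (iv), for the full gas. Let $s=1+\epsilon$, with $\epsilon\to0$ and $N|\epsilon|\to\infty$. Integrating (12) from $1$ to $s$, and using (15) and (4), we obtain

$$\ln[p_N(s)/N]\ge-(1+o(1))\,\kappa N^2\epsilon^2/4 .$$

For $\epsilon>0$, Eqs. (21) and (22) also give $\ln[p_N(s)/N]\ge-\kappa N\ln(N\epsilon)-O(N)$. Hence $p_N(s)/N\ge e^{-(1+o(1))I}$.

For the converse, let $J$ be the interval of length $\ell=1/(N^2|\epsilon|)=o(|\epsilon|)$ that starts at $s$ and points away from $1$. By (12), $\ln p_N$ varies by $O(1)$ on $J$, so

$$p_N(s)/N=O(N|\epsilon|)\,\Pr(S\in J).$$

The prefactor is $e^{o(I)}$. If $\epsilon<0$, Eq. (11) gives $\Pr(S\in J)\le\exp[-\epsilon^2/(2\,\mathrm{Var}\,S)]=e^{-(1+o(1))I}$. If $\epsilon>0$, choose

$$L=s+\ell,\qquad\delta=\frac{\max(\epsilon,N^{-1/2})}{\ln^2N},\qquad\lambda=\kappa\min\Big\{\frac{N^2\epsilon}2,\ \frac{2N\ln N}\epsilon\Big\}.$$

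Then $\lambda\epsilon\le2\kappa N\ln N$ and $\lambda\le\kappa N^{3/2}\sqrt{\ln N}$, so $\lambda\delta=o(N)$. Equations (20) and (10) give

$$\Pr(S\in J)\le e^{-(1-o(1))\kappa N\ln(N\epsilon)}+\exp\Big[-\lambda\epsilon+(1+o(1))\frac{\lambda^2}{\kappa N^2}\Big].$$

Since $\lambda^2/(\kappa N^2)\le\lambda\epsilon/2$ and $\lambda\epsilon/2\ge I$, both terms are at most $e^{-(1-o(1))I}$. This proves (iv) and completes the proof of the Theorem. ∎

For $\epsilon=\alpha(\ln N/N)^{1/2}$ with fixed $\alpha>0$, the exponent is $I\sim\kappa N\ln N\,\min(\alpha^2/4,\,1/2)$. The two branches meet at $\alpha=\sqrt2$, the position predicted in [6].

***Conclusion.–*** For perfect contacts and any fixed $\beta>0$, three choices of $u$ in the identity (8), together with the constant (19), determine the Wigner time-delay density in each of the large $N$ regimes above. The one-interval support for $s<1$ follows from a sign change of $H$, and the single detached charge for $s>1$ follows from a second moment bound.

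The metastable branch discussed in Ref. [6] is the continuation of (2) to negative $w$, up to the zero of $ds/dw$ at $s\simeq1.17$. By (5) it does not govern $p_N(s)$ at any fixed $s>1$, and we have not studied its stability. It would be interesting to extend the argument to non-ideal contacts, where (1) no longer holds.
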